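# Spectral Bounds for Max k-Cut from Entrywise Squares of Eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We strengthen the spectral bounds of Anjos and Neto for the maximum $k$-cut problem. For every edge-weighted graph and every $k\ge2$, each of their bounds is matched or improved by a member of the new class. For $k\ge 3$, the class contains a new term that can be obtained from eigenvalue computations alone. For fixed $k\ge3$ and small $\epsilon>0$, this gives an upper bound, computable in randomized polynomial time, which with high probability lies at least $n^{23/18-\epsilon}$ below the Frieze–Jerrum semidefinite bound on $G(n,1/2)$. The same margin holds when that relaxation is strengthened by all valid inequalities on at most $n^{1/3-\epsilon}$ nodes, and against every Anjos–Neto bound that uses only the first $n^{1/3-\epsilon}$ distances.

*Keywords:* Max $k$-cut, Eigenvalue bounds, Semidefinite relaxations, Random graphs

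## 1. Introduction

Exact methods for graph partitioning depend on good bounds on the optimal value. We study such bounds for Max $k$-Cut, in which the nodes of an edge-weighted graph are split into $k$ possibly empty subsets so that the total weight between different subsets is largest. Anjos and Neto [2] obtained bounds that dominate the classical eigenvalue bounds and the semidefinite bound of Frieze and Jerrum. They use the distances from a discrete set to the subspaces spanned by the first eigenvectors. These distances are NP-hard to compute, and the polynomial-time method of [2] covers only subspaces of fixed dimension.

Our main result, Theorem 3.1, strengthens their theorem. The new ingredient, available for $k\ge3$, is a lower bound on the distances in terms of the entrywise squares of the vectors in the subspace. On dense random graphs, it lets us use almost $n^{2/3}$ eigenvectors in polynomial time.

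Section 2 reviews earlier work. Section 3 proves the new bounds and shows that, for each $k\ge3$, they beat the whole class of [2] by a constant factor on an explicit family of graphs. Section 4 compares them with strengthened semidefinite relaxations, and Section 5 deals with computation. Random instances are analysed in Section 6, with one estimate deferred to Appendix A. Section 7 concludes.

We use the following notation. The graph $G=(V,E)$ has node set $V=[n]$, real edge weights, weighted adjacency matrix $W$ and total weight $w[V]$. Its maximum $k$-cut has weight $mc_k(G,W)$, and $c_k=(k-1)/k$. We write $\mathbf 1$ for the all-ones vector, $J=\mathbf 1\mathbf 1^T$ and $\Pi=I-J/n$. The entrywise product of vectors is $u\circ v$, and $M\bullet X=\sum_{i,j}M_{ij}X_{ij}$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $|M|_o=\max_{i\ne j}|M_{ij}|$.

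## 2. Related work

The relaxation of Frieze and Jerrum [13] is $Z^*_{kSDP}=\max\{f(X):X\in\mathcal E\}$, where
$$f(X)=c_k\sum_{i<j}W_{ij}(1-X_{ij}),\qquad \mathcal E=\Big\{X\succeq0:\ X_{ii}=1,\ X_{ij}\ge-\tfrac1{k-1}\Big\}.$$
It is commonly strengthened by inequalities on few nodes, such as triangle inequalities or exact subgraph constraints [14, 22]. It dominates the bounds based on one extreme eigenvalue, due to van Dam and Sotirov [22], Nikiforov [17], and Alencar, de Lima and Nikiforov [1].

For $k=2$, distances to eigenspaces were used by Ben-Ameur and Neto [5] and by Sun et al. [20]. The following theorem covers every $k$.

**Theorem 2.1. [2, Theorem 3.1]** *Let $r\ne1$, and let $Q$ be symmetric with $Q_{ij}\le0$ for $i\neq j$. Let $\hat\lambda_1\le\dots\le\hat\lambda_n$ be the eigenvalues of $W+Q$, and let $\hat d_{l,r}$ be the distance from $\{r,1\}^n$ to the span of its first $l$ eigenvectors. Then*
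$$mc_k(G,W)\le\frac{A_r-B_r}{2(r-1)^2},\tag{1}$$
*where $B_r=k\sum_{l<n}(\hat\lambda_{l+1}-\hat\lambda_l)\hat d_{l,r}^{\,2}$ and*
$$A_r=(r^2+k-1)\big(2w[V]-n\hat\lambda_1+\operatorname{tr}Q\big)+2(2r+k-2)\sum_{i<j}Q_{ij}.$$

The statement in [2] has $2\operatorname{tr}Q$, while its proof gives $\operatorname{tr}Q$. The latter is correct, as the choice $Q=-sI$ with $s\to\infty$ shows. By the *$p$-truncation* of (1) we mean the bound that keeps only the terms $l\le p$ of $B_r$. For fixed $p$, it is computable in polynomial time from rational spectral data [2]. Related low-rank algorithms [18, 19] are also exponential in the rank.

Semidefinite bounds on random graphs are studied in [10, 16], and more recently for $k=2$ in [6, 23]. On dense instances, the bounds exceed $c_kw[V]$ by a term of order $n^{3/2}$. Bandeira et al. [3] give evidence that, for Gaussian weights, no polynomial-time method improves the constant in this term. The gain we prove on random instances is of lower order.

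Several of our tools have precedents. Entrywise products of eigenvectors underlie the Krein conditions [7]. Barak et al. [4] and Diakonikolas et al. [11] certify that the vectors of a random subspace are well spread. Applying the Cauchy–Schwarz inequality and treating the diagonal terms separately is standard in the refutation of random formulas [9].

## 3. New spectral bounds for Max *k*-Cut

Let $k\ge2$, let $Q$ be as in Theorem 2.1, and let $\rho\ge0$. The matrix $\widehat W=W+Q-\rho J$ has eigenvalues $\hat\lambda_1\le\dots\le\hat\lambda_n$. Let $P_l$ be the orthogonal projector onto the span of its first $l$ eigenvectors, and put
$$\gamma_l=\hat\lambda_{l+1}-\hat\lambda_l,\qquad N=\frac{c_k}{2}\big(2w[V]-n\hat\lambda_1+\operatorname{tr}Q\big)-\frac1k\sum_{i<j}Q_{ij}.$$
Then $\widehat W=\hat\lambda_1I+\sum_{l<n}\gamma_l(I-P_l)$. Every $X\in\mathcal E$ satisfies $J\bullet X\ge0$ and $Q\bullet X\le\operatorname{tr}Q-\frac2{k-1}\sum_{i<j}Q_{ij}$. Hence
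$$f(X)\le N-\frac{c_k}2\sum_{l<n}\gamma_l\,(I-P_l)\bullet X,\tag{2}$$
with equality when $Q=0$ and $\rho=0$.

For a partition $(V_1,\dots,V_k)$, let $z_a$ be the incidence vector of $V_a$, and let $Y$ have columns $y_a=z_a-\mathbf 1/k$. Then $\|Y\|_F^2=c_kn$. The *partition matrix* $X=YY^T/c_k$ belongs to $\mathcal E$, and $f(X)$ is the weight of the cut. Define
$$D_l=\min_Y\|(I-P_l)Y\|_F,$$
the minimum being over all partitions.

Our second parameter involves no discrete set. Fix $\sigma<\hat\lambda_1$, and put $A=\widehat W-\sigma I\succ0$ and $t_0=c_kn(\hat\lambda_1-\sigma)$. A pair $(\beta,\kappa)$ is *admissible for $l$* if, for every unit vector $u$ in the range of $P_l$, there is a vector $d$ with
$$\|u\circ u-d\|_1\le\beta,\qquad d^TA^{-1}d\le\kappa .$$
The pair $(1,0)$ is always admissible, and a pair admissible for $l$ is admissible for all smaller indices.

**Theorem 3.1.** *For each $l<n$, let $0\le\delta_l\le D_l^2$ and let $(\beta_l,\kappa_l)$ be admissible for $l$. Then*
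$$mc_k(G,W)\le N-\frac{t^*}{2},\tag{3}$$
*where $t^*$ is the unique nonnegative solution of*
$$t=\sum_{l<n}\gamma_l\max\left\{\delta_l,\ n\Big(\frac{k-2}{k}-\beta_l-\sqrt{\kappa_l(t+t_0)}\Big)\right\}.\tag{4}$$

*Proof.* Let $\Phi(t)$ be the right-hand side of (4). It is continuous, nonnegative and nonincreasing. So $t^*$ exists and is unique, and $t\ge\Phi(t)$ implies $t\ge t^*$.

Take an optimal partition and set $t=\sum_l\gamma_l\|(I-P_l)Y\|_F^2$. By (2), $mc_k(G,W)\le N-t/2$. Also $\sum_ay_a^TAy_a=t+t_0$.

Fix $l$ and $a$ with $P_lz_a\ne0$. Put $u=P_lz_a/\|P_lz_a\|$, and let $d$ be given by admissibility. The entries of $y_a$ have modulus at most one, so
$$\langle y_a,u\circ u\rangle\le\beta_l+\sqrt{(y_a^TAy_a)(d^TA^{-1}d)}\le\beta_l+\sqrt{\kappa_l(t+t_0)}.$$
The Cauchy–Schwarz inequality on $V_a$ now gives
$$\|P_lz_a\|^2=\langle z_a,u\rangle^2\le|V_a|\langle z_a,u\circ u\rangle\le|V_a|\Big(\frac1k+\beta_l+\sqrt{\kappa_l(t+t_0)}\Big).$$
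The resulting bound is trivial if $P_lz_a=0$. The vectors $y_a$ are the $z_a$ minus their mean, so $\|P_lY\|_F^2\le\sum_a\|P_lz_a\|^2$. Summing over $a$ and subtracting from $c_kn$, we get
$$\|(I-P_l)Y\|_F^2\ge n\Big(\frac{k-2}{k}-\beta_l-\sqrt{\kappa_l(t+t_0)}\Big).$$
The left-hand side is also at least $\delta_l$. Hence $t\ge\Phi(t)$. □

The first term of the maximum already recovers Theorem 2.1, using only the distances that appear there.

**Proposition 3.2.** *Let $\rho=0$, $r\neq 1$, $b=\frac1k+\frac1{r-1}$ and*
$$\delta_l=\max\Big\{0,\ \frac{k\,\hat d_{l,r}^{\,2}}{(r-1)^2}-kb^2\|(I-P_l)\mathbf 1\|^2\Big\}.$$
*Then $\delta_l\le D_l^2$, and the $p$-truncation of (1) is at least $N-\frac12\sum_{l\le p}\gamma_l\delta_l$. In particular, with these $\delta_l$, the bound (3) is at most the bound (1).*

*Proof.* For any partition, $(r-1)(y_a+b\mathbf 1)\in\{r,1\}^n$ and $\sum_ay_a=0$. Thus
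$$\frac{k\,\hat d_{l,r}^{\,2}}{(r-1)^2}\le\sum_a\|(I-P_l)(y_a+b\mathbf 1)\|^2=\|(I-P_l)Y\|_F^2+kb^2\|(I-P_l)\mathbf 1\|^2,$$
which proves $\delta_l\le D_l^2$. Next, $\frac{r^2+k-1}{(r-1)^2}=kb^2+c_k$ and $\frac{2r+k-2}{(r-1)^2}=kb^2-\frac1k$. Therefore
$$\frac{A_r}{(r-1)^2}=2N+kb^2\,\mathbf 1^T(\widehat W-\hat\lambda_1I)\mathbf 1=2N+kb^2\sum_{l<n}\gamma_l\|(I-P_l)\mathbf 1\|^2 .$$
Subtracting the retained terms of $B_r/(r-1)^2$ gives the second claim. The last follows from $t^*\ge\sum_l\gamma_l\delta_l$. □

The improvement can be strict even if $r$ and $Q$ are chosen optimally in (1).

**Proposition 3.3.** *For each $k\ge3$ there are $c>0$ and arbitrarily large graphs with unit weights on which (1) is at least $|E|$ for all $r$ and $Q$, while (3), using only $D_{2k-1}$, is at most $(1-c)|E|$.*

*Proof.* The Kneser graph $G_0=K(2k,2)$ has degree $(k-1)(2k-3)$ and chromatic number $2k-2>k$. Its only negative eigenvalue is $-(2k-3)$, with multiplicity $l=2k-1$. Let $G$ be obtained by replacing each node with $s\ge2$ nonadjacent copies.

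Choose an element of $[2k]$ uniformly at random. The copies of the pairs containing it form a stable set, which contains each node with probability $1/k$. Let $y$ equal $r$ on this set and $1$ elsewhere. Then $k\,\mathbb Ey_i^2=r^2+k-1$ and $k\,\mathbb Ey_iy_j\ge2r+k-2$, with equality on edges. So
$$B_r\le k\,\mathbb E\,y^T(W+Q-\hat\lambda_1I)y\le A_r-2(r-1)^2|E|,$$
which is the first claim.

Now take $Q=0$ and $\rho=0$. For both $G_0$ and $G$, the number $N$ equals the number of edges. If $D_l(G_0)=0$, equality in (2) would give a proper $k$-colouring of $G_0$. Hence $D_l(G_0)>0$.

A partition of $G$ consists of $s$ partitions of $G_0$. If $\bar Y$ is the average of their matrices, then $\|P_l(G)Y\|_F^2=s\|P_l(G_0)\bar Y\|_F^2$. Convexity gives $D_l(G)^2\ge sD_l(G_0)^2$. Since $\gamma_l=(2k-3)s$ and $|E|=s^2|E(G_0)|$, the second claim follows. □

## 4. Improving on strengthened semidefinite bounds

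We first define one relaxation that dominates the earlier bounds of a given order $p$. Let $Z_p$ be the maximum of $f(X)$ over all $X\in\mathcal E$ such that
$$M\bullet X\le\max\{M\bullet X':X'\text{ a partition matrix}\}\quad\text{for all }M\succeq0\text{ of rank at most }p.\tag{5}$$

**Proposition 4.1.** *The value $Z_p$ is at most every $p$-truncation of (1). It is also at most the Frieze–Jerrum bound strengthened by all valid linear inequalities on at most $p$ nodes.*

*Proof.* For $l\le p$, condition (5) with $M=P_l$ gives $c_k(I-P_l)\bullet X\ge D_l^2$. Now apply (2) and Proposition 3.2. For the second claim, the matrix of an inequality on $p$ nodes can be made positive semidefinite by increasing its diagonal on these nodes. This yields an equivalent inequality on $\mathcal E$. □

Matrices with small off-diagonal entries satisfy all the constraints (5).

**Lemma 4.2.** *There is an absolute constant $c>0$ such that, for $p\ge 1$, every $X\succeq0$ with unit diagonal and $|X|_o\le c/(k^2p\log n)$ is feasible for $Z_p$.*

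*Proof.* For small $c$ we have $X\in\mathcal E$. Let $M\succeq0$ have rank at most $p$ and off-diagonal part $M^o$. Let $s$ be the maximum of $M^o\bullet X'$ over positive semidefinite $X'$ with unit diagonal. We claim that
$$\sum_{i\ne j}|M_{ij}|\le(2p+1)s.\tag{6}$$

By duality, $s$ is the infimum of $\operatorname{tr}S$ over $S=\Lambda-M\succ0$ with $\Lambda$ diagonal. For such $\Lambda$, the matrix $R=\Lambda^{-1/2}M\Lambda^{-1/2}$ satisfies $0\preceq R\prec I$ and $\operatorname{tr}R\le p$. For $i\ne j$, put
$$C_{ij}=\frac{|M_{ij}|}{\sqrt{S_{ii}S_{jj}}}=\frac{|R_{ij}|}{\sqrt{(1-R_{ii})(1-R_{jj})}}\le1 .$$
Call $j$ *light* if $R_{jj}\le1/2$. At most $2p$ indices are not light. Since $R^2\preceq R$, the sum of $C_{ij}^2$ over light $j\ne i$ is at most $2R_{ii}$. Hence $\sum_{i\ne j}C_{ij}^2\le4p^2+4p$. The Cauchy–Schwarz inequality gives $\sum_{i\ne j}|M_{ij}|\le(2p+1)\operatorname{tr}S$, proving (6).

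As $M^o$ has zero diagonal, the theorem of Charikar and Wirth [8] provides $x\in\{-1,1\}^n$ with $x^TM^ox\ge c's/\log n$, where $c'>0$ is absolute. Place each node $i$ independently in $V_1$ with probability $(1+x_i)/k$, in $V_2$ with probability $(1-x_i)/k$, and in each other subset with probability $1/k$. The partition matrix satisfies $\mathbb EX'_{ij}=2x_ix_j/(k(k-1))$ for $i\ne j$. By (6), for small $c$,
$$\mathbb E\,M^o\bullet X'\ge\frac{c}{k^2p\log n}\sum_{i\ne j}|M_{ij}|\ge M^o\bullet X.\qquad\square$$

The next example uses only the second term of the maximum in (4).

**Proposition 4.3.** *Fix $k\ge3$. For all large $n=4^m$ there is an explicit graph with signed weights on which (3), with all $\delta_l=0$, is at most $0.96\,Z_p$ for every $p\le n^{1/4}/\log^2n$.*

*Proof.* We use the dual of the double-error-correcting BCH code. Let $q=2^m$ and $V=\mathbb F_q^2$. For $x\in\mathbb F_q\setminus\{0\}$, define the character $\chi_x(a,b)=(-1)^{\operatorname{Tr}(ax+bx^3)}$. Let $P$ project onto the span of these characters, and set $W=(q-1)I-nP$, which has zero diagonal. With $Q=0$ and $\rho=0$, we have $N=c_kn^2/2$ and $\gamma_{q-1}=n$.

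Weil's bound states that $|\sum_{x\in\mathbb F_q}(-1)^{\operatorname{Tr}(ax+bx^3)}|\le2\sqrt q$ for $(a,b)\ne(0,0)$. So $X=nP/(q-1)$ has $|X|_o=O(n^{-1/4})$. Lemma 4.2 and (2) give $Z_p=N$.

For distinct nonzero $x,y$, we have $x^3+y^3=(x+y)^3+xy(x+y)$. Thus $(x+y,x^3+y^3)$ determines $\{x,y\}$ and is not of the form $(z,z^3)$. The products $\chi_x\chi_y$ are therefore distinct nonconstant characters in the kernel of $P$. For a unit vector $u$ in the range of $P$, it follows that $P(u\circ u)=0$ and $\|u\circ u\|^2\le3/n$.

Hence $(0,3/n^2)$ is admissible for $q-1$, with $\sigma=\hat\lambda_1-1$. By (4), $t^*/n^2\to s^2$, where $s>0$ solves $s^2+\sqrt3s=(k-2)/k$. The relative gain tends to $s^2/c_k=2s^2/(1+\sqrt3s+s^2)$. This increases with $k$ and exceeds $0.045$ for $k=3$. □

## 5. On the efficient computation of the parameters

Let $U$ be the $n\times l$ matrix of the first $l$ orthonormal eigenvectors, with rows $b_i^T$. Computing $D_l$ means maximizing a convex function of the sums $\sum_{i\in V_a}b_i$. For rational data and fixed $k$ and $l$, this takes polynomial time [18]. We now give an admissible pair whose computation does not require $l$ to be fixed.

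For $n\times n$ matrices $R$ and $F$, where $F$ has columns $f_i$, define
$$K(R,F)=\sum_{i\ne j}R_{ij}\,(\Pi e_j\otimes f_i)(\Pi e_i\otimes f_j)^T .$$
This matrix is singular, and it is symmetric if $R$ is. Choose $\omega\ge\hat\lambda_l-\sigma$, and put $F=\omega A^{-1}$ and $B_i=b_ib_i^T$. For $s=1,2$, let $\alpha_s=\max_i(F^s)_{ii}$ and $\mu_s=|F^s|_o$. Finally, let
$$\theta=\Big\|\sum_{i\ne j}F_{ij}\,B_i\otimes B_j\Big\|,\qquad\zeta=\lambda_{\max}\big(K(F^2,F)\big)\ge0 .$$
Besides the spectral decomposition of $\widehat W$, these quantities require only the extreme eigenvalues of two matrices of order at most $n^2$.

**Proposition 5.1.** *The following pair is admissible for $l$:*
$$\beta=2\alpha_2,\qquad\kappa=\frac1\omega\left(\theta+4\mu_1\alpha_2+\alpha_1\Big(\zeta+2\alpha_2\mu_2+\frac{2+\alpha_2}{n}\Big)\right).$$

*Proof.* A unit vector $u$ in the range of $P_l$ can be written as $u=Uv=Fc$, with $\|v\|=1$ and $\|c\|\le1$. Let $T=\{i:u_i^2>2\mu_2\}$ and $m=\sum_{i\in T}u_i^2$. Gershgorin's theorem, applied to the principal submatrix of $F^2$ on $T$, gives
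$$m\le\alpha_2+|T|\mu_2\le\alpha_2+m/2 .$$
Let $d$ equal $u\circ u$ outside $T$ and zero on $T$. Then $\|u\circ u-d\|_1=m\le2\alpha_2$.

Evaluating the matrix that defines $\theta$ at $v\otimes v$ shows that $\sum_{i\ne j}F_{ij}u_i^2u_j^2\le\theta$. The terms with an index in $T$ have total modulus at most $2\mu_1m$. Hence
$$\omega\,d^TA^{-1}d=d^TFd\le\theta+4\mu_1\alpha_2+\alpha_1\|d\|^2.\tag{7}$$

To bound $\|d\|$, write $d=x+\bar d\,\mathbf 1$ with $x=\Pi d$. Then $0\le\bar d\le1/n$ and $\bar d^{\,2}\le\|d\|^2/n$. We have
$$\|d\|^2=\langle d,u\circ u\rangle=\bar d+c^TF(x\circ u)\le\frac1n+\|F(x\circ u)\|.$$
Separating the diagonal terms, and using $x_i=-\bar d$ on $T$,
$$\begin{aligned}\|F(x\circ u)\|^2&=(x\otimes c)^TK(F^2,F)(x\otimes c)+\sum_i(F^2)_{ii}x_i^2u_i^2\\&\le\zeta\|x\|^2+\alpha_2\big(2\mu_2\|x\|^2+\bar d^{\,2}\big)\le\zeta'\|d\|^2,\end{aligned}$$
where $\zeta'=\zeta+2\alpha_2\mu_2+\alpha_2/n$. Thus $\|d\|^2\le1/n+(\zeta'+\|d\|^2)/2$, that is, $\|d\|^2\le\zeta'+2/n$. Substitution in (7) completes the proof. □

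## 6. Random instances

### 6.1. Setting and results

Let $W_{ij}=\bar w+\xi_{ij}$ for $i<j$. Here $\bar w\ge0$ is fixed, and the $\xi_{ij}$ are independent copies of a fixed symmetric subgaussian variable of variance one. Taking $\bar w=1$ and $\xi_{ij}=\pm1$ gives twice the adjacency matrix of $G(n,1/2)$. Put
$$N_0=c_k\big(w[V]+n^{3/2}\big).$$

**Theorem 6.1.** *Fix $k\ge3$ and $0<\epsilon\le1/10$, and let $1\le p=p(n)\le n^{1/3}$. In this model, the following hold with probability $1-o(1)$.*

*(i) For an explicit choice of the parameters, with a random diagonal $Q$, all $\delta_l=0$, and one pair from Proposition 5.1, the bound (3) is at most $N_0-n^{23/18-\epsilon}$.*

*(ii) $Z_p\ge N_0-n^\epsilon\big(n^{11/10}+p^{4/3}n^{5/6}\big)$.*

The bound in (i) is valid for every outcome of $Q$. Only its quality is random. Applying the theorem with $\epsilon/3$ gives the following comparison, which covers all the bounds of Proposition 4.1.

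**Corollary 6.2.** *Fix $k\ge3$ and $0<\epsilon\le1/10$. In this model, and for $G(n,1/2)$ with unit weights, a bound (3) computable in randomized polynomial time is, with probability $1-o(1)$, at most $Z_p-n^{23/18-\epsilon}$ for all $p\le n^{1/3-\epsilon}$.*

### 6.2. Probabilistic tools

Draw independent variables $\xi_{ii}\sim\mathcal N(0,2)$. Set $\rho=\bar w$ and $Q=\bar wI+\operatorname{Diag}(\xi_{11},\dots,\xi_{nn})$. Then $\widehat W=\sqrt nH$, where $H=(\xi_{ij}/\sqrt n)$ is a real Wigner matrix. Its law is invariant under *switching*, that is, under conjugation by a diagonal matrix of signs.

Call an event *overwhelming* if it fails with probability $O(n^{-C})$ for every $C$. Let $\varrho$ be the semicircle law and $m(z)=\int(x-z)^{-1}d\varrho(x)$. For real Wigner matrices with these variances and uniformly subgaussian entries, not necessarily identically distributed, the following events are overwhelming.

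* The extreme eigenvalues of $H$ are within $n^{-1/2}$ of $\pm2$ [12].
* All entries of $(H-zI)^{-1}-m(z)I$ have modulus at most $n^{o(1)}\sqrt{\operatorname{Im}m(z)/(n\operatorname{Im}z)}$, simultaneously for $-3\le\operatorname{Re}z\le-2-n^{-1/2}$ and $0<|\operatorname{Im}z|\le1$ [15, Theorem 2.3 and Remark 2.4].

For $n^{-2/5}\le\eta\le n^{-1/6}$, put
$$\mathcal G=(H+(2+\eta)I)^{-1},\qquad\alpha=\eta^{3/2},\qquad\mu=\sqrt{\alpha/n},\qquad L=n^{\epsilon/8}.$$
Note that $L\mu=o(\alpha)$. The numbers $m_s=\int(x+2+\eta)^{-s}d\varrho(x)$ satisfy $m_1\le1$, $m_2=\Theta(\eta^{-1/2})$ and $m_3=\Theta(\eta^{-3/2})$.

On the circle $|z+2+\eta|=\eta/2$, we have $\operatorname{Im}m(z)/\operatorname{Im}z=O(\eta^{-1/2})$. Cauchy's formula therefore gives
$$\max_{i,j}\big|(\mathcal G^s-m_sI)_{ij}\big|\le L\mu\,\eta^{-s}\qquad(s=1,2,3).\tag{8}$$
Let $\Omega$ be the event that (8) and the eigenvalue estimate hold. It is overwhelming and invariant under switching.

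We also use two inequalities from [21, Sections 4 and 5], for matrices of order $n^{O(1)}$. If the $M_i$ are fixed symmetric matrices and the $s_i$ are independent uniform signs, then
$$\mathbb E\Big\|\sum_i s_iM_i\Big\|\le C\sqrt{\log n}\,\Big\|\sum_i M_i^2\Big\|^{1/2}.\tag{9}$$
If the $M_i$ are independent random positive semidefinite matrices, then
$$\mathbb E\Big\|\sum_i M_i\Big\|\le2\Big\|\sum_i\mathbb EM_i\Big\|+C\log n\;\mathbb E\max_i\|M_i\|.\tag{10}$$

The next lemma is proved in Appendix A.

**Lemma 6.3.** *Let $n^{-1/3}\le\eta\le n^{-1/6}$ and $F=2\eta\mathcal G$. With probability $1-o(1)$, $\lambda_{\max}(K(F^2,F))\le L\mu\sqrt\eta\,\log^3n$.*

### 6.3. Proof of Theorem 6.1

*(i)* Take
$$\eta=n^{-2/9-\epsilon/2},\qquad\sigma=-(2+\eta)\sqrt n,\qquad\omega=2\eta\sqrt n,$$
so that $F=2\eta\mathcal G$. Let $l$ be the number of eigenvalues of $H$ that are at most $-2+\eta$. On $\Omega$ we have $\sigma<\hat\lambda_1$ and $1\le l<n$. If these conditions fail, we return the bound $N$. Otherwise we use the pair of Proposition 5.1 for all indices up to $l$, and $(1,0)$ for the others. By (8),
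$$\alpha_1=O(\eta),\qquad\alpha_2=O(\alpha),\qquad\mu_1,\mu_2=O(L\mu).$$

To estimate $\theta$, fix $H\in\Omega$ and switch it by independent uniform signs $s_i$. This leaves each $B_i$ unchanged and replaces $F_{ij}$ by $s_is_jF_{ij}$. If $\mathcal I$ is a uniformly random subset of $[n]$, then
$$\sum_{i\ne j}s_is_jF_{ij}B_i\otimes B_j=4\,\mathbb E_{\mathcal I}\sum_{i\in\mathcal I}s_iB_i\otimes C_i,\qquad C_i=\sum_{j\notin\mathcal I}s_jF_{ij}B_j .$$
Since $P_l\preceq F^2$, we have $\|B_j\|\le\alpha_2$. As $\sum_jB_j=I$, it follows that $\sum_jB_j^2\preceq\alpha_2I$.

Applying (9) to the direct sum of the $C_i$ gives $\mathbb E\max_i\|C_i\|=O(\mu_1\sqrt{\alpha_2\log n})$. Applying it again to the signs in $\mathcal I$ shows that the mean of $\theta$ over switchings is $O(\mu_1\alpha_2\log n)$. By switching invariance and Markov's inequality, $\theta\le L\mu\alpha\log^2n$ with probability $1-o(1)$.

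Together with Lemma 6.3, and since $n\mu\alpha=\sqrt n\,\eta^{9/4}=n^{-9\epsilon/8}$, this gives
$$\beta=o(1),\qquad n\omega\kappa=O\big(Ln\mu\alpha\log^3n+\eta\big)=o(1).$$
Moreover $t_0\le n\omega$ and $\sum_{j\le l}\gamma_j\ge(1-o(1))\eta\sqrt n$. If $t^*\le n\omega$, then (4) yields
$$t^*\ge\Big(\frac{k-2}{k}-o(1)\Big)\eta\,n^{3/2}.$$
This also holds if $t^*>n\omega=2\eta n^{3/2}$. With probability $1-o(1)$ we have $\operatorname{tr}Q=O(n)$, and hence $N=N_0+O(n)$. Since $\eta n^{3/2}=n^{23/18-\epsilon/2}$, part (i) follows.

*(ii)* As in [6], we build a feasible matrix from a power of the resolvent. Take
$$\eta=n^{\epsilon/2}\max\{n^{-2/5},(p^2/n)^{2/3}\},\qquad b=\frac{L\mu}{\alpha}=\frac{n^{-\epsilon/4}}{\max\{n^{1/5},p\}} .$$
On $\Omega$, let $X=D\mathcal G^3D$, where the positive diagonal matrix $D$ gives $X$ unit diagonal. By (8), $D=m_3^{-1/2}(I+\Delta)$ with $\|\Delta\|=O(b)$, and $|X|_o=O(b)$. So $X$ is feasible for $Z_p$ by Lemma 4.2. Since $\|\mathcal G^{-1}\|\le5$ and $b^2\le\eta$,
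$$\mathcal G^{-1}\bullet X=\|\mathcal G^{-1/2}D\mathcal G^{3/2}\|_F^2\le\frac2{m_3}\big(\operatorname{tr}\mathcal G^2+5\|\Delta\|^2\operatorname{tr}\mathcal G^3\big)=O(n\eta).$$
Hence $H\bullet X\le-2n+O(n\eta)$.

The nonnegative quantity $J\bullet X$ has mean $n$ over switchings, so it is at most $n\log n$ with probability $1-o(1)$. Using $W=\sqrt nH-Q+\bar wJ$, we obtain $f(X)\ge N_0-O(\eta n^{3/2})$. This proves (ii). □

## 7. Conclusion

We extended the spectral bounds of Anjos and Neto by a term that, for $k\ge3$, requires no discrete optimization. On dense random instances with symmetric noise, it gives a polynomial-time bound below the Frieze–Jerrum bound and its strengthenings of order up to $n^{1/3-\epsilon}$. We have not proved that the exponent $23/18$ is optimal, and we have not tested the bounds numerically. The new term gives nothing for $k=2$, where an analogue remains to be found.

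## Appendix A. Proof of Lemma 6.3

We treat independent Gaussian vectors first, then Gaussian $H$. The general case follows by Lindeberg's replacement method, whose use for resolvents is standard (see [15]).

We have $K(R,F)=(\Pi\otimes F)\mathcal R(\Pi\otimes F)^T$, where $\mathcal R=\sum_{i\ne j}R_{ij}(e_j\otimes e_i)(e_i\otimes e_j)^T$ has norm $|R|_o$. Hence, also for complex matrices,
$$\|K(R,F)-K(R',F')\|\le\|K(R-R',F')\|+|R|_o\,\|F-F'\|\,(\|F\|+\|F'\|).\tag{11}$$
Moreover,
$$\|K(R,F)\|\le\begin{cases}|R|_o\|F\|^2&\text{always},\\ |R|_o\|F\|\,\|Fe_a\|&\text{if $R$ is supported on row $a$ or on column $a$.}\end{cases}\tag{12}$$
Write $X\lesssim x$ if $(\mathbb E|X|^q)^{1/q}\le x(\log n)^{O(1)}$ for each fixed $q$.

**Step 1: independent Gaussian columns.** Fix a diagonal matrix $\Lambda$ with positive nonincreasing entries, $\|\Lambda\|=O(1)$ and $\operatorname{tr}\Lambda^2=O(n\alpha)$. Let $\Gamma$ have independent $\mathcal N(0,1/n)$ entries. Put $F'=\Lambda\Gamma^T$ and $R'=F'^TF'$. We show that
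$$\mathbb E\|K(R',F')\|\le\mu\sqrt\alpha\,(\log n)^{O(1)}.\tag{13}$$

The columns $f_i$ of $F'$ are independent with covariance $S=\Lambda^2/n$. Standard Gaussian tail bounds give $\|F'\|\lesssim1$, $\max_i\|f_i\|^2\lesssim\alpha$ and $|R'|_o\lesssim\mu$. Let $C_i=f_if_i^T-S$. The variance formula for Gaussian quadratic forms gives, for every fixed $M$,
$$\mathbb E(C_i\bullet M)^2\le2\|S\|^2\|M\|_F^2.\tag{14}$$

Now $K(R',F')=\sum_{i\ne j}\Pi e_je_i^T\Pi\otimes(C_i+S)(C_j+S)$. The terms containing $S$ sum to zero if the pairs $i=j$ are included, because $\Pi\mathbf 1=0$. Their total therefore has norm $\lesssim\alpha/n$.

By averaging over subsets as in Section 6.3, it remains to bound $\sum_{i\in\mathcal I,\,j\notin\mathcal I}e_je_i^T\otimes C_iC_j$ for a fixed $\mathcal I$. Its squared norm is $\|\sum_{i\in\mathcal I}T_iT_i^T\|$, where $T_i=\sum_{j\notin\mathcal I}e_j\otimes C_iC_j$. From $C_iC_j=R'_{ij}f_if_j^T-Sf_jf_j^T-C_iS$ we get
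$$\max_i\|T_i\|\lesssim\mu\sqrt\alpha+\sqrt\alpha/n+\alpha/\sqrt n=O(\mu\sqrt\alpha).$$

Condition on $(f_j)_{j\notin\mathcal I}$, which makes the $T_i$ independent. Let $g$ be the norm of the Gram matrix $(C_j\bullet C_{j'})_{j,j'\notin\mathcal I}$. For $v=\sum_je_j\otimes v_j$, coordinate $m$ of $T_i^Tv$ equals $C_i\bullet M_m$, where $M_m=\sum_{j\notin\mathcal I}C_je_mv_j^T$. Furthermore,
$$\sum_m\|M_m\|_F^2=\sum_{j,j'\notin\mathcal I}(C_j\bullet C_{j'})\langle v_j,v_{j'}\rangle\le g\|v\|^2 .$$
By (14), the conditional mean of $\sum_iT_iT_i^T$ has norm $O(g/n)$.

Since $g=\|\sum_{j\notin\mathcal I}\operatorname{vec}(C_j)\operatorname{vec}(C_j)^T\|$, inequalities (10) and (14) give $\mathbb Eg\le(1/n+\alpha^2)(\log n)^{O(1)}$. Here $\alpha^2=\eta^3\ge1/n$ and $\alpha^2/n=\mu^2\alpha$. Applying (10) to the matrices $T_iT_i^T$ proves (13).

**Step 2: Gaussian $H$.** In this case $F=O\Lambda O^T$, where $O$ is Haar orthogonal and independent of $\Lambda$. By (8), the assumptions of Step 1 on $\Lambda$ hold on an overwhelming event. Condition on such a $\Lambda$, and note that $\|K(F^2,F)\|=\|K(F^2,\Lambda O^T)\|$.

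Realize $O$ through the QR decomposition $\Gamma=OT$. The triangular matrix $T$ is independent of $O$. Its entries above the diagonal are independent $\mathcal N(0,1/n)$ variables, and $nT_{jj}^2\sim\chi^2_{n-j+1}$. So the first $m$ columns of $T-I$ form a matrix of norm $\lesssim\sqrt{m/n}$. Since $\Lambda_{mm}=O(\sqrt{n\alpha/m})$, splitting the columns into dyadic groups gives
$$\|F'-\Lambda O^T\|=\|(T-I)\Lambda\|\lesssim\sqrt\alpha .$$

Next, $R'-F^2=O\Delta O^T$ with $\Delta=T\Lambda^2T^T-\Lambda^2$, and
$$\|\Delta\|_F\le\|(T-I)\Lambda\|\,(\|T\|+1)\,\|\Lambda\|_F\lesssim\alpha\sqrt n .$$
Each row of $O$ is uniform on the sphere. Given one row, any other is uniform on the unit sphere of its orthogonal complement. Hence $|R'-F^2|_o\lesssim\alpha\sqrt n/n=\mu\sqrt\alpha$. By (11)–(13),
$$\mathbb E\big[\|K(F^2,F)\|\ \big|\ \Lambda\big]\le\mu\sqrt\alpha\,(\log n)^{O(1)}\le\tau,\qquad\text{where }\tau=L\mu\sqrt\eta .\tag{15}$$

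**Step 3: changing one entry.** The entry $(F^2)_{ij}$ is sensitive to $H_{ij}$, so we subtract this dependence. Define
$$\phi(h)=-\frac{8\eta^2m_1m_2h}{(1-m_1^2h^2)^2},\qquad\widetilde R_{ij}=(F^2)_{ij}-\phi(H_{ij})\quad(i\neq j),\qquad\widetilde K=K(\widetilde R,F).$$
Let $h_0=n^{-1/2}\log n$, and let $\mathcal D$ be the set of symmetric $H$ with $\lambda_{\min}(H)\ge-2-3\eta/4$ and $|H|_o\le h_0$. On $\mathcal D$, inequality (12) gives $\|\widetilde K-K(F^2,F)\|=O(\alpha h_0)\le\tau$.

Consider a *hybrid* matrix, in which some off-diagonal entries are Gaussian and the others have the given law. Fix $a\ne b$. Let $H_h$ be the hybrid with its entries $(a,b)$ and $(b,a)$ set to $h$, and give the associated matrices the subscript $h$. Put
$$\mathsf E=(e_a,e_b),\qquad\Sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad g_s=\mathsf E^T\mathcal G_0^s\mathsf E,\qquad M_h=h(I+h\Sigma g_1)^{-1}\Sigma .$$
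Woodbury's formula gives
$$\begin{aligned}\mathcal G_h-\mathcal G_0&=-\mathcal G_0\mathsf EM_h\mathsf E^T\mathcal G_0,\\ \mathcal G_h^2-\mathcal G_0^2&=-\mathcal G_0^2\mathsf EM_h\mathsf E^T\mathcal G_0-\mathcal G_0\mathsf EM_h\mathsf E^T\mathcal G_0^2+\mathcal G_0\mathsf EM_hg_2M_h\mathsf E^T\mathcal G_0 .\end{aligned}\tag{16}$$

Let $\Omega_0$ be the event that $\lambda_{\min}(H_0)\ge-2-\eta/2$, that $|H_0|_o\le h_0$, and that $\mathcal G_0$ satisfies (8) for $s=1,2$ with $2L$ in place of $L$. This event is overwhelming. Indeed, on an overwhelming event the hybrid lies in $\Omega$ and has off-diagonal entries of modulus at most $h_0=o(\eta)$. Formula (16), based at the hybrid, then shows that deleting one entry changes the entries of $\mathcal G$ by $O(h_0)=o(L\mu/\eta)$, and those of $\mathcal G^2$ by $O(h_0\eta^{-1/2})=o(L\mu/\eta^2)$.

Assume $\Omega_0$, and let $h$ be complex with $|h|\le1/4$. Then $\|g_1\|\le2$, $\|M_h\|\le1$ and $\|\mathcal G_0\mathsf E\|^2=\|g_2\|=O(\eta^{-1/2})$. Thus $\|F_h-F_0\|=O(\sqrt\eta)$.

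Row $i$ of $\mathcal G_0^s\mathsf E$ has norm $O(m_s)$ if $i\in\{a,b\}$, and $O(L\mu\eta^{-s})$ otherwise. We claim that, for $i\ne j$,
$$(\widetilde R_h-\widetilde R_0)_{ij}=\begin{cases}O(L^2\mu^2/\eta)&\text{if }i,j\notin\{a,b\},\\ O(L\mu)&\text{otherwise.}\end{cases}$$
This follows directly from (16) unless $\{i,j\}=\{a,b\}$. For that pair, use
$$\mathsf E^T\mathcal G_h^2\mathsf E=(I+hg_1\Sigma)^{-1}g_2(I+h\Sigma g_1)^{-1}=m_2(I+hm_1\Sigma)^{-2}+O(L\mu\eta^{-2}).$$
The off-diagonal entry of $4\eta^2m_2(I+hm_1\Sigma)^{-2}$ is exactly $\phi(h)$, which proves the claim.

We also have $|\widetilde R_h|_o=O(L\mu)$, $\|F_0\|=O(1)$ and $\|F_0e_i\|=O(\sqrt\alpha)$ for all $i$. So (11) and (12) give
$$\|\widetilde K_h-\widetilde K_0\|=O\big(L^2\mu^2/\eta+L\mu\sqrt\alpha+L\mu\sqrt\eta\big)=O(\tau),$$
where we used $L\mu\le\alpha$. The map $h\mapsto\widetilde K_h$ is analytic on this disc. By Cauchy's estimates, its first four derivatives have norm $O(\tau)$ for real $|h|\le h_0$.

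**Step 4: replacement.** Define $\psi(H)=\log\operatorname{tr}\exp(\widetilde K/\tau)$ on $\mathcal D$, and $\psi(H)=0$ elsewhere. Then $0\le\psi\le n^{O(1)}$, and on $\mathcal D$,
$$\lambda_{\max}(\widetilde K)/\tau\le\psi\le\lambda_{\max}(\widetilde K)/\tau+2\log n .$$
By (15), $\mathbb E\psi=O(\log n)$ when $H$ is Gaussian.

On $\Omega_0$, we have $H_h\in\mathcal D$ for real $|h|\le h_0$. Put $X=\widetilde K_h/\tau$. By Duhamel's formula, each of the first four derivatives of $\operatorname{tr}e^X$ is a finite sum of integrals of terms
$$\operatorname{tr}\big(e^{s_1X}X^{(i_1)}\cdots e^{s_jX}X^{(i_j)}\big),\qquad s_1,\dots,s_j\ge0,\quad s_1+\dots+s_j=1,$$
with $1\le i_1,\dots,i_j\le4$. By Hölder's inequality for Schatten norms and Step 3, each term is $O(\operatorname{tr}e^X)$. Hence the first four derivatives of $h\mapsto\psi(H_h)$ are $O(1)$.

The entry being replaced is independent of $H_0$. Its first three moments agree with the Gaussian ones, and its fourth moment is $O(n^{-2})$. By Taylor's formula, one replacement changes $\mathbb E\psi$ by $O(n^{-2})$. The complement of $\Omega_0$ and the event $|h|>h_0$ contribute negligibly, because $\psi\le n^{O(1)}$.

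After all $\binom n2$ replacements, we obtain $\mathbb E\psi=O(\log n)$ for the original matrix. By Markov's inequality, with probability $1-o(1)$ we have $H\in\mathcal D$ and $\psi(H)\le\log^2n$. Then $\lambda_{\max}(K(F^2,F))\le\tau(1+\log^2n)\le\tau\log^3n$. □
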